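\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{^{\sf T}}

\title{When Can Summary Statistics Replace Raw Data?\\ A Dichotomy for Online Causal Inference with Biased Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online causal inference replaces each batch of records by a summary. In surveillance data the individual batches are rarely representative, even when their union is a random sample of the target population. We determine when a small summary can nevertheless deliver the root-$N$ accuracy of an offline analysis. We assume correctly specified propensity score and outcome regressions with $p$ covariates, where $p$ is a small power of $N$, and allow arbitrary increasing analytic link functions. For each of four standard causal estimands there are only two possibilities. Either $p^{O(1)}\log N$ bits suffice, whatever the order of arrival, or every summary must retain $\Omega(N)$ bits of information about the raw records. The links decide which. The average treatment effect admits a small summary if and only if the outcome mean is a polynomial in its linear predictor. The effect on the link scale admits one if and only if that function is rational. For a counterfactual mean and for the effect on the treated, one additional family of propensity score models works, and no other. Logistic, probit and log-linear outcome models thus admit no small summary for the average treatment effect, even with two batches and arbitrarily weak selection. The lower bounds follow from a general theorem on multi-index models and apply to all estimators.
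\end{abstract}

\section{Introduction}

An online estimator reads a batch of records, updates a summary, and discards the records. Aggregated estimating equations (Lin and Xi, 2011), cumulative updating (Schifano et al., 2016) and renewable estimation (Luo and Song, 2020) all work this way. Shi and Luo (2021) carried the approach over to treatment effects. They asked which summaries have to be kept and whether offline accuracy can be retained. They also put forward a strong form of robustness: only the pooled data, and not the individual batches, should need to represent the target population.

In this paper we determine for which regression models this goal can be met by any method at all. We first describe the difficulty and the related literature, and then our results.

\subsection{Biased batches in safety surveillance}

The time at which a record reaches a surveillance system can depend on everything in it. Priority groups are vaccinated first, uptake changes over time, and serious events may be reported with a different delay from mild ones. A model that holds in the population then need not hold in any batch. The early batches must be summarized before the population parameter is identified, so the summary has to serve every value that the parameter may turn out to have.

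Huggins et al.\ (2017) address a similar need by approximating a log-likelihood with a polynomial and storing moments. Several negative results are also known. Munteanu et al.\ (2018) prove a nearly linear space bound for approximating the optimum of logistic regression on worst-case streams. Dexter et al.\ (2024) bound the space needed to approximate the logistic loss, and Andoni et al.\ (2020) treat support vector machines. Alvarez (2026) shows that a continuous summary returning the exact logistic optimum needs a number of coordinates that grows linearly with the data. The closest analogue of our dichotomy is due to Li et al.\ (2021). They show that the cost of sketching $x\mapsto\sum_i|a_i\tr x|^r$ changes sharply according to whether $r$ is an even integer.

These results concern the reproduction of a prescribed loss or optimizer on worst-case data. They do not constrain a statistician who knows that the pooled data follow the model and who may use any estimator. The distinction matters: we find models with non-polynomial likelihoods that do admit small summaries. Statistical lower bounds under storage or communication limits, such as those of Barnes and \"Ozg\"ur (2019) and Quan and Lin (2022), concern observations that each follow the model.

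\subsection{Statistical contributions}

Our contributions are as follows.
\begin{enumerate}
\item[(i)] For four causal estimands, we give necessary and sufficient conditions on the link functions for root-$N$ estimation from a summary of size polynomial in $p$ (Table~\ref{tab:main}).
\item[(ii)] When the condition holds, finitely many orders of sample moments suffice under every ordering of the data.
\item[(iii)] When it fails, a summary carrying $m$ bits of information incurs an error of order at least $\{N(m+\log N)\}^{-1/4}$. Root-$N$ accuracy then requires a constant amount of information per record.
\item[(iv)] The lower bound holds in any multi-index model with a finite response that lacks a polynomial influence function. For logistic models, a bound of $N^{1-o(1)}$ bits holds as soon as $p$ exceeds every power of $\log N$.
\end{enumerate}

The lower bound hides a moment-matched perturbation along random directions. This device comes from statistical query lower bounds (Diakonikolas et al., 2017; see also Dagan and Feldman, 2020). We control the information in a summary through the conditional mean of the score, following Barnes et al.\ (2020). The new step is to match moments \emph{inside} a correctly specified model by perturbing the covariate distribution, and to arrange the two batches so that the second is unaffected. Linear duality then turns the existence of such a perturbation into an algebraic question about the links, which we solve.

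Section~\ref{sec:methods} gives the setting, the estimators and the theorems. Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Methods}\label{sec:methods}

\subsection{Models, estimands and batches}

A record is $O=(X,A,Y)$, with covariates $X\in[-1,1]^p$ whose first component is one, treatment $A\in\{0,1\}$, and outcome $Y\in[0,1]$. We assume consistency and no unmeasured confounding, so that $\E[Y(a)\mid X]=\E[Y\mid A=a,X]$. Throughout, $2\le p\le N^{1/6}$.

\begin{assumption}[Links]\label{a:link}
The known functions $F$ and $G$ are real analytic on a neighborhood of $[-1,1]$. On $[-1,1]$ they take values in $(0,1)$ and have positive derivatives.
\end{assumption}

We call these functions links. The assumption covers the logistic, probit and complementary log-log models. After rescaling, it also covers linear, log-linear and linear-odds models.

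\begin{assumption}[Pooled population]\label{a:pop}
The records $O_1,\dots,O_N$ are i.i.d.\ from a law $P$ with $\E[XX\tr]\succeq I_p/2$ and
\[
P(A=1\mid X)=F(\alpha\tr X),\qquad \E[Y\mid A=a,X]=G(\beta_a\tr X),
\]
where $\alpha,\beta_0,\beta_1$ are unknown vectors in $\mathcal B=\{b:\|b\|_1\le1\}$. The law of $X$ is unknown. We write $\cP_p$ for this class.
\end{assumption}

Put $(r,s_0,s_1)=(\alpha\tr X,\beta_0\tr X,\beta_1\tr X)$. Each estimand in Table~\ref{tab:main} has the form $\psi=\E[T(r,s_0,s_1)]$. The last one is the average conditional log odds ratio when $G$ is logistic. The third becomes the average effect on the treated after division by $\E[A]$. Since $\E[A]$ is bounded away from zero and is estimated by a counter, the two have the same root-$N$ storage cost up to $O(\log N)$ bits.

\begin{table}[h]
\centering\small
\caption{Estimands and the exact conditions under which a small summary exists.}\label{tab:main}
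\begin{tabular}{lll}
\hline
Estimand & $T(r,s_0,s_1)$ & Condition\\
\hline
$\E[Y(1)-Y(0)]$ & $G(s_1)-G(s_0)$ & $G$ is a polynomial\\
$\E[Y(1)]$ & $G(s_1)$ & $G$ or $1/F$ is a polynomial\\
$\E[A\{Y(1)-Y(0)\}]$ & $F(r)\{G(s_1)-G(s_0)\}$ & $G$ or $F/(1-F)$ is a polynomial\\
$\E[(\beta_1-\beta_0)\tr X]$ & $s_1-s_0$ & $G$ is a rational function\\
\hline
\end{tabular}
\end{table}

Our positive results allow the records to be ordered and divided into batches in any way, even after all of them have been inspected. Our negative results use only the following mild scheme.

\begin{assumption}[$\eta$-biased split]\label{a:split}
Each record independently enters the first batch $\cD_1$ with probability $\lambda(O_i)$, and otherwise enters the second batch $\cD_2$. The function $\lambda$ is unknown and satisfies $|\lambda-1/2|\le\eta$.
\end{assumption}

An \emph{online estimator} forms a possibly randomized summary $M$ from $\cD_1$ and a seed $S$ independent of the data. It then computes $\widehat\psi$ from $(M,S,\cD_2)$. Neither step is restricted computationally. Its \emph{cost} is the supremum of the mutual information $\mathrm I(M;\cD_1\mid S)$, in nats, over all populations in the model and all $\eta$-biased splits. An algorithm that keeps $m$ bits between batches has cost at most $m$. The definition also covers real-valued and noisy summaries, and measures what they disclose about the records.

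\subsection{A general strategy for order-invariant estimation}

Let $\beta$ be one of the three coefficient vectors and put $t=\beta\tr X$. Suppose that the target is $\E[\tau(O,t)]$ and that a residual function $\rho$ satisfies, for a constant $c>0$,
\begin{equation}\label{eq:mono}
\E[\rho(O,t)\mid X]=0,\qquad (t-u)\,\E[\rho(O,u)\mid X]\ge c\,(t-u)^2\quad\text{for all }u\in[-1,1].
\end{equation}
Write $\PN$ for the pooled sample mean and use primes for derivatives in $u$. Define
\begin{align*}
\widehat\tau(b)&=\PN\,\tau(O,b\tr X),& \widehat U(b)&=\PN\,X\rho(O,b\tr X),\\
\widehat d(b)&=\PN\,X\tau'(O,b\tr X),& \widehat H(b)&=-\PN\,XX\tr\rho'(O,b\tr X).
\end{align*}
Let $\widehat\beta$ minimize $\|\widehat U\|_2$ over $\mathcal B$, and take the one-step estimator
\begin{equation}\label{eq:est}
\widehat\psi=\widehat\tau(\widehat\beta)+\widehat d(\widehat\beta)\tr\widehat H(\widehat\beta)^{-1}\widehat U(\widehat\beta),
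\end{equation}
dropping the second term if the matrix is singular. If $\rho$ and $\tau$ are polynomials in $u$, all four functions of $b$ are determined by sample moments. These can be accumulated in any order and added across sites.

\begin{example}[Clearing the denominator]\label{ex:1}
Let $G=g/R$ with polynomials $g,R$ and $R>0$ on $[-1,1]$. For $\beta=\beta_a$ take
\[
\rho(O,u)=1\{A=a\}\{YR(u)-g(u)\}.
\]
Its conditional mean is $P(A=a\mid X)R(u)\{G(t)-G(u)\}$, so \eqref{eq:mono} holds. The choice $\tau=u$ in each arm gives the link-scale effect. If $G$ is itself a polynomial, the choices $\tau=G(u)$ and $\tau=AG(u)$ give the other three estimands.
\end{example}

\begin{example}[Polynomial inverse propensity]\label{ex:2}
If $1/F$ is a polynomial, take $\beta=\alpha$, $\rho=A/F(u)-1$ and $\tau=AY/F(u)$. The conditional mean of $\rho$ is $\{F(t)-F(u)\}/F(u)$, and the target is $\E[Y(1)]$.
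\end{example}

\begin{example}[Polynomial odds]\label{ex:3}
If $V=F/(1-F)$ is a polynomial, take $\beta=\alpha$, $\rho=A-(1-A)V(u)$ and $\tau=AY-(1-A)YV(u)$. The conditional mean of $\rho$ is $\{1-F(t)\}\{V(t)-V(u)\}$, and the target is $\E[A\{Y(1)-Y(0)\}]$.
\end{example}

The degree-one cases of Examples~\ref{ex:2} and~\ref{ex:3} are familiar. They are the propensity score models under which least squares is doubly robust (Robins et al., 2007; Kline, 2011). Our main result says that these three examples exhaust the possibilities.

\subsection{Large sample properties and limits}

\begin{theorem}[Dichotomy]\label{thm:main}
Suppose Assumptions~\ref{a:link} and~\ref{a:pop} hold, and let $\psi$ be an estimand in Table~\ref{tab:main}.
\begin{enumerate}
\item[(a)] With access to the raw data, $\psi$ has an estimator that is asymptotically linear with bounded influence variance, uniformly over $\cP_p$. In particular its error is $O_P(N^{-1/2})$.
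\item[(b)] If the condition in the table holds, the same is true of a one-pass estimator that stores at most $Cp^C\log N$ bits, under every ordering and division of the records. The constant $C$ depends only on the links.
\item[(c)] Suppose the condition fails, and fix $c_0>0$ and $\eta\in(0,1/2)$. There is $c>0$ such that the following holds for all large $N$, all $N^{c_0}\le p\le N^{1/6}$ and all $0\le m\le N$. For every online estimator of cost at most $m$, some $P\in\cP_p$ and some $\eta$-biased split give
\begin{equation}\label{eq:lower}
\Pr\Big[\,|\widehat\psi-\psi(P)|\ge c\,\{N(m+\log N)\}^{-1/4}\Big]\ge\frac13 .
\end{equation}
Uniform root-$N$ consistency therefore requires $m=\Omega(N)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The populations in part (c) have binary covariates and outcomes, and only a bounded number of nonzero coefficients. For the first three estimands, the bound remains valid if $\alpha,\beta_0,\beta_1$ are revealed to the analyst once the summary has been formed.
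\end{remark}

\begin{remark}
The estimators of Shi and Luo (2021) store $O(p^2)$ numbers. With logistic links and $O(\log N)$ bits per number, part (c) shows that neither they nor any other rule with that storage can be uniformly root-$N$ consistent for the average treatment effect under biased batches. Their theorems concern fixed $p$, which part (c) does not address.
\end{remark}

\begin{remark}
In Example~\ref{ex:1}, the efficiency loss relative to likelihood fitting can be made as small as desired. Multiply $\rho$ by a polynomial $f$ such that $fR$ is within a factor $1\pm\epsilon$ of $G'/\{G(1-G)\}$. The result equals the binomial score up to that factor. The matrix $H$ of Lemma~\ref{lem:upper} changes by at most the same factor in the Loewner order, so the two influence functions differ by $O(\epsilon)$ in $L^2$. The constant $C$ then depends on $\epsilon$.
\end{remark}

Part (c) is a case of a more general result. Let $Z$ take values in a finite set $\mathcal Z$, let $X$ be as above with $\E[XX\tr]\succeq I_p/2$, and suppose that
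\begin{equation}\label{eq:multi}
P(Z=z\mid X)=\pi_z(B\tr X),\qquad \psi(P)=\E[T(B\tr X)].
\end{equation}
Here $B$ is an unknown matrix with $q$ columns, each in $\mathcal B$. The known functions $T$ and $\pi_z$ are analytic near $[-1,1]^q$, with $\pi_z>0$ and $\sum_z\pi_z=1$. Call a family of polynomials $(\phi_z)$ in $q$ variables \emph{unbiased} if $\sum_z\phi_z\pi_z=T$ on $[-1,1]^q$.

\begin{assumption}[No polynomial influence function]\label{a:nopoly}
There is $\delta\in\mathbb R^q$ such that every unbiased family satisfies $\sum_z\phi_z\,\delta\tr\nabla\pi_z<\delta\tr\nabla T$ on $[-1,1]^q$.
\end{assumption}

The assumption holds with $\delta=0$ if there is no unbiased family. Otherwise it says that no such family responds correctly to a shift of the intercepts in direction $\delta$.

\begin{theorem}[General lower bound]\label{thm:general}
In model \eqref{eq:multi}, Assumption~\ref{a:nopoly} implies the conclusion of Theorem~\ref{thm:main}(c).
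\end{theorem}

For the model most used in practice, far fewer covariates are enough.

\begin{theorem}[Logistic models]\label{thm:logit}
Let $F(u)=G(u)=e^u/(1+e^u)$ and let $\psi$ be the average treatment effect. If $p\le N^{1/6}$ and $\log p/\log\log N\to\infty$, then \eqref{eq:lower} holds with $c$ replaced by $N^{-o(1)}$. Uniform root-$N$ consistency requires $m\ge N^{1-o(1)}$, and a summary of $N^{o(1)}$ bits cannot achieve an error below $N^{-1/4-o(1)}$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

The classical theory of sufficiency singles out exponential families as the models that permit data reduction (Koopman, 1936; Pitman, 1936). With unknown covariate distributions and biased batches, the dividing line is algebraic. The canonical logistic link admits no small summary for any of our estimands when it is used in both regressions. A linear-odds outcome model admits one for its link-scale effect, although not for the average treatment effect. Where raw records cannot be retained or shared, the link and the estimand should be chosen with this in mind.

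Three limits on the scope should be noted. First, the lower bound uses selection that depends on the outcome. If an $\eta$-biased split depends only on $(X,A)$, each batch satisfies the outcome model and can be analyzed separately. Second, the lower bounds require $p$ to grow. Third, we do not claim that the rate in \eqref{eq:lower} is attained when $m$ is much smaller than $N$. The exact rate in that range, and the corresponding classification for fixed $p$, are left open.

\appendix
\section{Appendix: proofs}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

\begin{lemma}\label{lem:upper}
Suppose \eqref{eq:mono} holds, and $\rho,\tau$ and their first two derivatives in $u$ are bounded. Let $H=-\E[XX\tr\rho'(O,t)]$, $d=\E[X\tau'(O,t)]$ and $\ell=H^{-1}d$. Uniformly over $\cP_p$, the estimator \eqref{eq:est} satisfies
\[
\widehat\psi=\PN\{\tau(O,t)+\ell\tr X\rho(O,t)\}+o_P(N^{-1/2}).
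\]
The summand has mean $\E[\tau(O,t)]$ and bounded variance. The conclusion is unchanged if the entries of $\widehat\tau,\widehat U,\widehat d,\widehat H$ are perturbed by $O(1/N)$, uniformly on $\mathcal B$.
\end{lemma}

\begin{proof}
Let $\Sigma=\E[XX\tr]$. Letting $u\to t$ in \eqref{eq:mono} gives $H\succeq c\Sigma$. Hence $c\,\ell\tr\Sigma\ell\le\ell\tr d\le C(\ell\tr\Sigma\ell)^{1/2}$. This bounds the variance and gives $\|\ell\|_2\le C$.

Let $\zeta$ be the largest deviation of an entry of $\widehat\tau,\widehat U,\widehat d,\widehat H$ from its population value, over all $b\in\mathcal B$. Each entry is an average of bounded Lipschitz functions of $b\tr X$. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum for one entry is $O\{(\log p/N)^{1/2}\}$. The bounded differences inequality and a union bound over entries give $\zeta=O_P\{(\log N/N)^{1/2}\}$.

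Write $U(b)=\E[X\rho(O,b\tr X)]$. By \eqref{eq:mono}, $U(\beta)=0$ and $(\beta-b)\tr U(b)\ge c\|\beta-b\|_2^2/2$. Since $\|\widehat U(\widehat\beta)\|_2\le\|\widehat U(\beta)\|_2\le\sqrt p\,\zeta$, we obtain
\[
\|\widehat\beta-\beta\|_2\le C\sqrt p\,\zeta,\qquad \|\widehat\beta-\beta\|_1\le Cp\,\zeta.
\]
Taylor expansion, with $\|\ell\|_1\le C\sqrt p$, gives
\[
\widehat\tau(\widehat\beta)+\ell\tr\widehat U(\widehat\beta)
=\widehat\tau(\beta)+\ell\tr\widehat U(\beta)+\{\widehat d(\beta)-\widehat H(\beta)\ell\}\tr(\widehat\beta-\beta)+O(p^{5/2}\zeta^2).
\]
The vector in braces has entries $O(\sqrt p\,\zeta)$, so its contribution is $O(p^{3/2}\zeta^2)$.

The entries of $\widehat H(\widehat\beta)-H$ and $\widehat d(\widehat\beta)-d$ are $O(p\zeta)$, and $p^2\zeta\to0$ in probability. Thus $\|\widehat H(\widehat\beta)^{-1}\widehat d(\widehat\beta)-\ell\|_2=O_P(p^2\zeta)$. Replacing $\ell$ by its estimate therefore costs $O_P(p^{5/2}\zeta^2)$. Finally, $p^{5/2}\zeta^2=O_P(N^{-7/12}\log N)$.

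Perturbations of size $O(1/N)$ are absorbed into $\zeta$ and add $O(\sqrt p/N)$ to the expansion.
\end{proof}

For part (a), use Example~\ref{ex:1} with $R=1$ and $g=G$. The lemma does not require these to be polynomials.

For part (b), use the applicable example, and let $k$ bound the degrees of $\rho$ and $\tau$. Store the sums of $1,A,Y,AY$ times each monomial in $X$ of degree at most $k+1$, rounding each summand to a multiple of $1/N$. There are at most $4p^{k+1}$ sums, each taking $O(\log N)$ bits, and they do not depend on the order of the records. Because $\|b\|_1\le1$, they determine every entry of the four functions to within $O(1/N)$. Lemma~\ref{lem:upper} applies. \qed

\subsection{Moment matching within the model}

We now work in model \eqref{eq:multi}. Fix $\gamma\in(0,1/2]$, small enough in terms of $\eta$ and $(\pi_z)$ for the requirement in Step 2 of Section~\ref{sec:test}. Set
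\[
\kappa=\lceil 3\log(2N)/\log p\rceil .
\]
For an integer $L$, let $\Gamma=\{\gamma(2j-L)/L:0\le j\le L\}$. Let $\nu$ be the law on $\Gamma^q$ whose coordinates are independent, each equal to $\gamma/L$ times a sum of $L$ independent uniform signs. Write $f\equiv f'$ if $\int(f-f')\phi\,d\nu=0$ for every polynomial $\phi$ of degree less than $\kappa$.

For a function $h$ on $\Gamma^q$ and a scalar $b$, put
\[
u_z=h\pi_z+b\,\delta\tr\nabla\pi_z,\qquad w=hT+b\,\delta\tr\nabla T.
\]
These are the first-order changes in the law and in the estimand when the covariate distribution is tilted by $h$ and the intercepts are shifted by $b\delta$. We want
\begin{equation}\label{eq:match}
u_z\equiv0\quad\text{for all }z,\qquad \int w\,d\nu=1.
\end{equation}

\begin{lemma}\label{lem:match}
Under Assumption~\ref{a:nopoly}, for each $\kappa$ there are $L,h,b$ satisfying \eqref{eq:match}.
\end{lemma}

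\begin{proof}
Consider the finite-dimensional space spanned by $T$ and the products $\phi\pi_z$ with $\deg\phi<\kappa$. By analyticity, the supremum over $[-\gamma,\gamma]^q$ is a norm on this space. Its unit sphere is equicontinuous. We can therefore choose $L$ so large that no nonzero element vanishes on all of $\Gamma^q$.

The conditions $u_z\equiv0$ form a homogeneous linear system in $(h,b)$. Suppose that $\int w\,d\nu$ vanishes on all its solutions. Then it is a linear combination of the equations. That is, there are polynomials $\phi_z$ of degree less than $\kappa$ with
\[
\int w\,d\nu=\sum_z\int\phi_zu_z\,d\nu\qquad\text{for all }(h,b).
\]
Comparing coefficients of $h$ gives $T=\sum_z\phi_z\pi_z$ on $\Gamma^q$, hence on $[-1,1]^q$. Comparing coefficients of $b$ gives
\[
\int\Big(\delta\tr\nabla T-\sum_z\phi_z\,\delta\tr\nabla\pi_z\Big)d\nu=0,
\]
contrary to Assumption~\ref{a:nopoly}. So some solution has $\int w\,d\nu\ne0$, and we rescale it.
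\end{proof}

The next lemma shows that a function with vanishing low-order moments becomes nearly isotropic when evaluated along random directions. Its hypotheses on $p$ hold in all our lower bounds.

\begin{lemma}\label{lem:design}
Let $p\le N^{1/6}$, $\log p/\log\log N\to\infty$ and $\sqrt N\le D\le2N$. For large $N$ there are distinct points $x_1,\dots,x_D\in\{1\}\times\{\pm1\}^{p-1}$ with $D^{-1}\sum_ix_ix_i\tr\succeq3I_p/4$ and the following property. For any $L$ there is a random matrix $B$, with columns of $\ell_1$ norm at most $\gamma$, such that each $t_i=B\tr x_i$ has law $\nu$ and
\begin{align}
\operatorname{var}\Big\{D^{-1}\sum_if(t_i)\Big\}&\le\|f\|_\infty^2\,(D^{-1}+p^{-1/3})&&\text{for every }f,\label{eq:var}\\
\E\Big\{\sum_iy_if(t_i)\Big\}^2&\le2\|f\|_\infty^2\|y\|_2^2&&\text{for }f\equiv0,\ y\in\mathbb R^D.\label{eq:iso}
\end{align}
\end{lemma}

\begin{proof}
Choose the free coordinates of the points as independent uniform signs, and put $\varrho_{ii'}=(p-1)^{-1}\sum_{k\ge2}x_{ik}x_{i'k}$. By Hoeffding's inequality, except with probability
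\[
2p^2e^{-D/(32p^2)}+2D^2e^{-(p-1)p^{-2/3}/2}=o(1),
\]
all off-diagonal entries of $D^{-1}\sum_ix_ix_i\tr$ are at most $1/(4p)$ in absolute value, and $|\varrho_{ii'}|\le p^{-1/3}$ for $i\ne i'$. Fix such points. The matrix bound follows from diagonal dominance.

Let column $j$ of $B$ be $(\gamma/L)\sum_{l=1}^L\sigma_{jl}e_{k_{jl}}$. Here the $e_k$ are coordinate vectors, the $\sigma_{jl}$ are uniform signs, the $k_{jl}$ are uniform on $\{2,\dots,p\}$, and all are independent. For each $i$, the $qL$ signs $\sigma_{jl}x_{i,k_{jl}}$ are independent and uniform, so $t_i\sim\nu$. For two points, corresponding signs have correlation $\varrho_{ii'}$, independently over $(j,l)$. Expanding $f$ in the characters of $\{\pm1\}^{qL}$ gives
\[
\E[f(t_i)f(t_{i'})]=\sum_{J}\widehat f(J)^2\varrho_{ii'}^{|J|}.
\]
Parseval's identity now yields \eqref{eq:var}.

As a function of the signs, $f$ is invariant under permutations within each of the $q$ groups. Averaging the character indexed by $J$ over these permutations gives a polynomial of degree at most $|J|$ in the group sums. Thus $f\equiv0$ implies $\widehat f(J)=0$ for $|J|<\kappa$. The off-diagonal entries of the matrix $(\E[f(t_i)f(t_{i'})])$ are then at most $\|f\|_\infty^2p^{-\kappa/3}\le\|f\|_\infty^2/D$ in absolute value. Its absolute row sums are at most $2\|f\|_\infty^2$, which gives \eqref{eq:iso}.
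\end{proof}

\subsection{What a summary reveals about cell counts}

\begin{lemma}\label{lem:info}
Each of $N$ independent trials falls in cell $\omega\in\Omega$ with probability $\mu_\omega/N$, or in none of the cells. Let $n=(n_\omega)$ be the counts. For any random element $W$,
\[
\sum_\omega\E\big(\E[n_\omega\mid W]-\mu_\omega\big)^2\le6\max_\omega\mu_\omega\,\{\mathrm I(W;n)+\log(e\sqrt N)\}+72|\Omega|.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the product of Poisson laws with means $\mu_\omega$. A multinomial vector is a Poisson vector conditioned on its total being $N$, an event of probability at least $1/(e\sqrt N)$. The law of $n$ therefore has density at most $e\sqrt N$ with respect to $\Pi$, and
\[
\E\,\mathrm{KL}(P_{n\mid W}\,\|\,\Pi)\le\mathrm I(W;n)+\log(e\sqrt N).
\]
Put $\mu'_\omega=\E[n_\omega\mid W]$. Divergence from a product law is at least the sum of the marginal divergences. Applying the variational formula for divergence to linear functions in each marginal gives
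\[
\mathrm{KL}(P_{n\mid W}\,\|\,\Pi)\ge\sum_\omega\Big(\mu'_\omega\log\frac{\mu'_\omega}{\mu_\omega}-\mu'_\omega+\mu_\omega\Big)\ge\sum_\omega\frac{(\mu'_\omega-\mu_\omega)^2}{2\max(\mu_\omega,\mu'_\omega)}.
\]
This accounts for the terms with $\mu'_\omega\le3\mu_\omega$. For the others, $(\mu'_\omega-\mu_\omega)^2\le4(\mu'_\omega-2\mu_\omega)_+^2$. Jensen's inequality and the Chernoff bound $\Pr(n_\omega\ge2\mu_\omega+y)\le e^{-y/3}$ give
\[
\E(\mu'_\omega-2\mu_\omega)_+^2\le\E(n_\omega-2\mu_\omega)_+^2\le18.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:test}

Let $D=\lceil\{N(m+\log N)\}^{1/2}\rceil$. Then $\sqrt N\le D\le2N$, and we take the points and the random matrix of Lemma~\ref{lem:design}.

\begin{proposition}\label{prop:test}
Suppose \eqref{eq:match} holds with $\|h\|_\infty,|b|\le K$, where $1\le K=N^{o(1)}$. Suppose also that $D^{-1}\sum_iw(t_i)\to1$ in probability. Then \eqref{eq:lower} holds for large $N$ with $c/K$ in place of $c$.
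\end{proposition}

\begin{proof}
Let $\varepsilon=c_1/(K\sqrt D)$, where $c_1\in(0,1]$ is a small constant. Constants $C$ below do not depend on $c_1,K,L$ or $\kappa$. The cells are $\omega=(i,z)\in\Omega=\{1,\dots,D\}\times\mathcal Z$, where cell $(i,z)$ means $X=x_i$ and $Z=z$.

\medskip\noindent\emph{Step 1: two populations.}
Write $h_i=h(t_i)$ and $\bar h=D^{-1}\sum_ih_i$. Define
\[
P^0(i,z)=\frac{\pi_z(t_i)}D,\qquad
P^1(i,z)=\frac{\{1+\varepsilon(h_i-\bar h)\}\,\pi_z(t_i+\varepsilon b\delta)}D .
\]
For large $N$ both laws belong to the model. Indeed, $P^1$ only shifts the intercepts by $o(1)$ and reweights the covariates by $1+o(1)$.

The vector $v=D(P^1-P^0)$ has sum zero, and
\[
v_{iz}=\varepsilon u_z(t_i)-\varepsilon\bar h\,\pi_z(t_i)+O(\varepsilon^2K^2).
\]
Since $h=\sum_zu_z\equiv0$, \eqref{eq:iso} gives $\E_B\bar h^2\le2K^2/D$. Apply \eqref{eq:iso} to each $u_z$ and the Cauchy--Schwarz inequality to the other two terms. For every fixed $y\in\mathbb R^\Omega$,
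\begin{equation}\label{eq:v}
\E_B\langle v,y\rangle^2\le C(\varepsilon^2K^2+D\varepsilon^4K^4)\|y\|_2^2\le Cc_1^2\,\|y\|_2^2/D.
\end{equation}
Also, $\|v\|_2\le C\sqrt D\,\varepsilon K=Cc_1$ for every $B$. The estimands differ by
\[
\psi(P^1)-\psi(P^0)=\varepsilon\Big\{D^{-1}\sum_iw(t_i)+O(|\bar h|)+O(\varepsilon K^2)\Big\}.
\]
As $K^2/D\to0$, this difference is at least $\varepsilon/2$ with probability at least $3/4$ over $B$, for large $N$.

\medskip\noindent\emph{Step 2: two splits with the same second batch.}
For $\xi\in[-1,1]^\Omega$ with coordinate average $\bar\xi$, define the probability distribution
\[
Q_\xi(i,z)=\{\pi_z(0)+\gamma(\xi_{iz}-\bar\xi)\}/D.
\]
It does not depend on $B$. We choose $\gamma$ small enough that $|Q_\xi/P^j-1|\le2\eta$ for $j=0,1$ and large $N$. This is possible because the coordinates of $t_i$ are at most $\gamma$ in absolute value. In particular, $DQ_\xi$ is bounded above and below by positive constants.

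The function $\lambda=Q_\xi/(2P^j)$ defines an $\eta$-biased split of $P^j$. Under it, the size $N_1$ of the first batch is $\mathrm{Binomial}(N,1/2)$. Given $N_1$, the batches are independent samples from $Q_\xi$ and $2P^j-Q_\xi$.

Put $\tilde v=2v/\gamma$. Because $v$ has sum zero,
\begin{equation}\label{eq:same}
2P^1-Q_{\xi+\tilde v}=2P^0-Q_\xi .
\end{equation}
So $(P^0,Q_\xi)$ and $(P^1,Q_{\xi+\tilde v})$ have the same law for the second batch. The total variation distance between the laws of $(M,S,\cD_2)$ in these two experiments is at most that between the laws of $W=(M,S,N_1)$. Denote the latter by $\mathrm{TV}(\xi)$.

\medskip\noindent\emph{Step 3: the summary is insensitive to a typical direction.}
The law of $W$ depends only on $\xi$. Let $n$ be the counts in $\cD_1$, with means $\mu_\omega=NQ_\xi(\omega)/2$. The score of $\cD_1$ in direction $\tilde v$ is
\[
\sum_\omega\frac{2v_\omega\,n_\omega}{DQ_\xi(\omega)}=\sum_\omega\frac{2v_\omega\,(n_\omega-\mu_\omega)}{DQ_\xi(\omega)} .
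\]
Its conditional mean given $W$ is $\langle v,y_\xi(W)\rangle$, where
\[
y_\xi(W)_\omega=\frac{2(\E_\xi[n_\omega\mid W]-\mu_\omega)}{DQ_\xi(\omega)}
\]
does not depend on $B$. Every $Q_\xi$ arises from an admissible split, so the cost assumption gives $\mathrm I(W;n)\le m+\log(N+1)$. By Lemma~\ref{lem:info} and the choice of $D$,
\[
\E_\xi\|y_\xi(W)\|_2^2\le C\{N(m+\log N)/D+D\}\le CD.
\]
Let $\mathcal J(\xi)=\E_\xi|\langle v,y_\xi(W)\rangle|$. Then \eqref{eq:v} yields $\E_B\mathcal J(\xi)\le Cc_1$ for every $\xi$.

The derivative in direction $\tilde v$ of the probability of any event in $W$ is at most $\mathcal J$ in absolute value. Hence, whenever the segment from $\xi$ to $\xi+\tilde v$ lies in the cube,
\begin{equation}\label{eq:path}
\mathrm{TV}(\xi)\le\int_0^1\mathcal J(\xi+s\tilde v)\,ds .
\end{equation}

\medskip\noindent\emph{Step 4: choosing $B$ and $\xi$.}
Let $\Lambda(\xi)=\prod_\omega\cos^2(\pi\xi_\omega/2)$ on the cube, extended by zero. This is a continuously differentiable probability density with Fisher information $\pi^2$ times the identity. By Markov's inequality and Step 1, we can fix $B$ such that
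\[
\int\Lambda\mathcal J\le Cc_1\qquad\text{and}\qquad\psi(P^1)-\psi(P^0)\ge\varepsilon/2 .
\]
Put $\underline\Lambda(\xi)=\min_{0\le s\le1}\Lambda(\xi+s\tilde v)$. It is positive only when the whole segment lies in the cube. Since $\Lambda(\xi)-\underline\Lambda(\xi)\le\int_0^1|\tilde v\tr\nabla\Lambda(\xi+s\tilde v)|\,ds$, we have, for small $c_1$,
\[
\int\underline\Lambda\ge1-\int|\tilde v\tr\nabla\Lambda|\ge1-\pi\|\tilde v\|_2\ge\frac12 .
\]
By \eqref{eq:path} and a change of variables,
\[
\int\underline\Lambda\,\mathrm{TV}\le\int_0^1\!\!\int(\Lambda\mathcal J)(\xi+s\tilde v)\,d\xi\,ds\le Cc_1 .
\]
For small enough $c_1$, some $\xi$ with $\underline\Lambda(\xi)>0$ therefore has $\mathrm{TV}(\xi)\le1/3$.

The events $|\widehat\psi-\psi(P^j)|<\varepsilon/4$, for $j=0,1$, are disjoint. The probabilities of an error of at least $\varepsilon/4$ in the two experiments thus sum to at least $2/3$, and one of them is at least $1/3$. Since $\varepsilon=c_1/(K\sqrt D)$, the proposition follows.
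\end{proof}

If $p\ge N^{c_0}$, then $\kappa$ takes only finitely many values. Lemma~\ref{lem:match} supplies \eqref{eq:match} with $L$ and $K$ bounded. By \eqref{eq:var}, $D^{-1}\sum_iw(t_i)\to1$ in probability. Proposition~\ref{prop:test} proves Theorem~\ref{thm:general}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Restrict to binary $Y$, and take $Z=(A,Y)$ and $q=3$. For a family of polynomials $(\phi_{ay})$ in $(r,s_0,s_1)$, put $\chi_a=\phi_{a1}-\phi_{a0}$. Unbiasedness reads
\begin{equation}\label{eq:unb}
T=F(r)\{\phi_{10}+\chi_1G(s_1)\}+\{1-F(r)\}\{\phi_{00}+\chi_0G(s_0)\}.
\end{equation}
Let $\mathcal I$ be the ideal of real univariate polynomials $f$ for which $fG$ is a polynomial on $[-1,1]$. We verify Assumption~\ref{a:nopoly} whenever the condition in Table~\ref{tab:main} fails.

For the first three estimands, failure implies that $G$ is not a polynomial. Then $\mathcal I$ is a proper ideal, so its elements have a common complex root $s^*$. We show that \eqref{eq:unb} has no solution, so that the assumption holds with $\delta=0$.

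\smallskip\noindent\emph{Counterfactual mean.}
Fix $r$, set $s_0=0$, and regard \eqref{eq:unb} as an identity in $s_1$. It shows that $1-F(r)\chi_1(r,0,\cdot)\in\mathcal I$. Evaluating at $s^*$ gives $1/F(r)=\chi_1(r,0,s^*)$. This is a polynomial in $r$, which was excluded.

\smallskip\noindent\emph{Average treatment effect.}
The same argument shows that $1/F$ is a polynomial. Regarding \eqref{eq:unb} as an identity in $s_0$ gives $1+\{1-F(r)\}\chi_0(r,\cdot,0)\in\mathcal I$, so $1/(1-F)$ is also a polynomial. But
\[
\Big(\frac1F-1\Big)\Big(\frac1{1-F}-1\Big)=1 .
\]
Both factors must then be constant, contrary to $F'>0$.

\smallskip\noindent\emph{Effect on the treated.}
The identity in $s_0$ gives $F(r)+\{1-F(r)\}\chi_0(r,\cdot,0)\in\mathcal I$. Thus $F(r)/\{1-F(r)\}=-\chi_0(r,s^*,0)$ is a polynomial, which was excluded.

\smallskip\noindent\emph{Link-scale effect.}
Here $G$ is not rational, so $\mathcal I=\{0\}$. For every $(r,s_0)$, \eqref{eq:unb} gives $\chi_1(r,s_0,\cdot)\in\mathcal I$. Hence $\chi_1=0$. Taking $\delta$ to be the $s_1$ direction, every unbiased family satisfies
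\[
\sum_z\phi_z\,\delta\tr\nabla\pi_z=F(r)\chi_1G'(s_1)=0<1=\delta\tr\nabla T .
\]

Theorem~\ref{thm:general} now gives \eqref{eq:lower}. If $m/N\to0$ along a subsequence, the threshold in \eqref{eq:lower} divided by $N^{-1/2}$ diverges, which proves the last assertion. When $\delta=0$, the two experiments share the same coefficients, so revealing them after $M$ is formed does not help to distinguish the experiments. \qed

\subsection{Proof of Theorem~\ref{thm:logit}}

We construct $h$ explicitly, with $L=2\kappa-1$ and $b=0$. First work in one variable, with grid points $a_j=\gamma(2j-L)/L$ and weights $\nu_j=2^{-L}\binom Lj$.

We claim that for any $k_0,k_1\in[-1,1]$ there is a function $f$ on $\Gamma$ with
\begin{equation}\label{eq:herm}
f\cdot(1-F)\equiv k_0,\qquad f\cdot F\equiv k_1,\qquad\|f\|_\infty\le(CL)^L .
\end{equation}
Put $\vartheta=e^{2\gamma/L}$, and define
\[
\Phi(y)=\sum_j\nu_jf(a_j)\{1-F(a_j)\}y^j,\qquad \Psi(y)=\sum_j\nu_jy^j=\{(1+y)/2\}^L .
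\]
Since $F(a_j)=e^{-\gamma}\vartheta^j\{1-F(a_j)\}$, the two moment conditions are equivalent to the following. The polynomial $\Phi$ agrees with $k_0\Psi(y)$ in its derivatives of order less than $\kappa$ at $y=1$, and with $k_1e^\gamma\Psi(y/\vartheta)$ in those at $y=\vartheta$. Hermite interpolation gives such a polynomial of degree at most $2\kappa-1=L$.

The prescribed Taylor coefficients are at most $2^{L+1}$. Each divided difference is either one of these, or a difference of two lower-order ones divided by $\vartheta-1\ge2\gamma/L$. All divided differences are therefore at most $2^{L+1}(L/\gamma)^L$. By Newton's formula, the coefficients of $\Phi$ are at most $(CL)^L$. Dividing by $\nu_j\{1-F(a_j)\}\ge2^{-L}/3$ proves \eqref{eq:herm}.

Let $f_1$ correspond to $(k_0,k_1)=(1,0)$ and $f_2$ to $(k_0,k_1)=(-1,1)$. Recalling that $G=F$, we have
\[
f_1F\equiv0,\qquad f_1\equiv1,\qquad f_2G\equiv1,\qquad f_2\equiv0 .
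\]
Set $h(r,s_0,s_1)=f_1(r)f_2(s_1)$, and use the independence of the coordinates under $\nu$. In the treated cells $h\pi_z\equiv0$ because $f_1F\equiv0$. In the control cells $h\pi_z\equiv0$ because $f_2\equiv0$. Moreover,
\[
w=f_1(r)f_2(s_1)\{G(s_1)-G(s_0)\}\equiv1 .
\]
Thus \eqref{eq:match} holds with $K=(CL)^{2L}$, and
\[
\log K\le C\,\frac{\log N\,\log\log N}{\log p}=o(\log N).
\]
Applying \eqref{eq:iso} to $w-1$ gives $\E_B\{D^{-1}\sum_iw(t_i)-1\}^2\le CK^2/D\to0$. Proposition~\ref{prop:test} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{} Alvarez, R.~J. (2026). Prediction is not a sufficient memory state. arXiv:2610.13881.

\bibitem{} Andoni, A., Burns, C., Li, Y., Mahabadi, S., and Woodruff, D.~P. (2020). Streaming complexity of SVMs. arXiv:2007.03633.

\bibitem{} Barnes, L.~P., Han, Y., and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research}, 21.

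\bibitem{} Barnes, L.~P. and \"Ozg\"ur, A. (2019). Minimax bounds for distributed logistic regression. arXiv:1910.01625.

\bibitem{} Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{ACM Symposium on Theory of Computing}.

\bibitem{} Dexter, G., Drineas, P., and Khanna, R. (2024). The space complexity of approximating logistic loss. arXiv:2412.02639.

\bibitem{} Diakonikolas, I., Kane, D.~M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem{} Huggins, J.~H., Adams, R.~P., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In \emph{Advances in Neural Information Processing Systems}.

\bibitem{} Kline, P. (2011). Oaxaca--Blinder as a reweighting estimator. \emph{American Economic Review}, 101(3):532--537.

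\bibitem{} Koopman, B.~O. (1936). On distributions admitting a sufficient statistic. \emph{Transactions of the American Mathematical Society}, 39:399--409.

\bibitem{} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem{} Li, Y., Wang, R., and Woodruff, D.~P. (2021). Tight bounds for the subspace sketch problem with applications. \emph{SIAM Journal on Computing}, 50(4).

\bibitem{} Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. \emph{Statistics and Its Interface}, 4(1):73--83.

\bibitem{} Luo, L. and Song, P.~X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming datasets. \emph{Journal of the Royal Statistical Society: Series B}, 82:69--97.

\bibitem{} Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D.~P. (2018). On coresets for logistic regression. arXiv:1805.08571.

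\bibitem{} Pitman, E.~J.~G. (1936). Sufficient statistics and intrinsic accuracy. \emph{Proceedings of the Cambridge Philosophical Society}, 32:567--579.

\bibitem{} Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

\bibitem{} Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statistical Science}, 22(4):544--559.

\bibitem{} Schifano, E.~D., Wu, J., Wang, C., Yan, J., and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. \emph{Technometrics}, 58(3):393--403.

\bibitem{} Shi, X. and Luo, L. (2021). Online causal inference with application to near real-time post-market vaccine safety surveillance. arXiv:2111.13775.

\end{thebibliography}
\end{document}
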